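# An accelerated inertial proximal scheme for nonmonotone subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inclusion $\partial f(x)\ni 0$, where $f$ is a weakly convex function on a Hilbert space and the solution may be a saddle point of any index. We introduce an inertial proximal scheme with fixed proximal parameters $\lambda$ and $2\lambda$, random step lengths, and an inertial term that is a power-law average of the past. Suppose that $\partial f$ is $\mu$-strongly monotone relative to some nonexpansive map, which the scheme is not given. A strongly convex–concave function whose splitting is unknown is an example. If $\lambda$ is at least twice the weak convexity constant, the scheme halves the root-mean-square residual every $O(1+(\lambda/\mu)\log(2+\lambda/\mu))$ proximal steps. Up to the logarithm, this is optimal among span methods. If one only knows that $(\partial f)^{-1}$ is $\kappa$-Lipschitz, the same scheme needs $O(1+\lambda^2\kappa^2)$ steps. A gradient-only variant for smooth $f$, and a deterministic variant using values of $f$, each cost one more logarithm.

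*Keywords:* Inertial proximal method; Strong regularity; Weakly convex function; Saddle point; Acceleration

## 1. Introduction

The inertial proximal method of Alvarez [2] and Alvarez and Attouch [3] is a discretization of a damped oscillator. For a set-valued mapping $T$ it reads
$$\lambda_n(x_{n+1}-x_n)-\lambda_n\theta_n(x_n-x_{n-1})+T(x_{n+1})\ni0,\qquad \theta_n\in[0,1). \tag{1.1}$$
Geoffroy [7] proved local convergence of (1.1) under metric regularity assumptions, without monotonicity. One of his motives was the search for critical points of nonconvex functions, that is, the inclusion
$$T(x)\ni0,\qquad T=\partial f. \tag{1.2}$$
His results require $\lambda_n\to0$, so the subproblems approach (1.2) itself.

Suppose that $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2|\cdot|^2$ is convex. A proximal step is then a strongly convex minimization as long as $\lambda_n>\rho$. In that range, however, (1.1) is repelled by negative curvature: for $T(x)=-\rho x$ with $\rho>0$ and $x_0=x_1>0$, the iterates increase. This leads to the question studied here. Can an inertial scheme with a fixed parameter $\lambda>\rho$ reach a regular critical point of any index, and how fast?

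Two benchmarks are available. Let $\nabla f$ be $L$-Lipschitz, and let $f$ be $\mu$-strongly convex in some variables and $\mu$-strongly concave in the others.

* If the two groups are known, a change of sign makes $\nabla f$ strongly monotone. Then $O(L/\mu)$ extragradient steps halve the error [15], which is optimal [19]. The inertial method of Le, Mazgouri and Théra [9] likewise uses the auxiliary mapping relative to which $T$ is monotone.
* If the groups are unknown, one can try to track the unstable directions [6], or descend on a merit function such as $|\nabla f|^2$ [1]. Descent takes on the order of $(L/\mu)^2$ steps, already for quadratic $f$. The Polyak–Łojasiewicz inequality satisfied by the merit function does not by itself allow acceleration [17].

The closest work is that of Su, Zhang and Zhao [14], on smooth functions on $\mathbb R^d$ with uniformly nondegenerate curvature of unprescribed sign. As we understand it, they obtain a dimension-free linear rate by descent on a merit function made of two Moreau envelopes. We use a function of this kind and claim no credit for it; see also the D-gap function [16]. We know of no dimension-free bound below the square of the condition number for nonlinear $T$ when the orientation is not supplied.

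We show that the orientation is almost unnecessary. Fix $\lambda>0$ with $\lambda\ge2\rho$ and an integer $N\ge2$. Put $h=1/10$ and $\alpha=1/\ln(eN)$, and define positive weights of total sum one by
$$1-\sum_{j\ge1}b_j\zeta^j=(1-\zeta)^{1-\alpha},\qquad\text{that is,}\quad b_1=1-\alpha,\quad b_{j+1}=\frac{j-1+\alpha}{j+1}\,b_j .$$
For a sequence $a_0,a_1,\dots$ write $\bar a_n=\sum_{j=1}^n b_ja_{n-j}$.

A *cycle* starts from a pair $(z^0,w^0)$ in the graph of $T$, which one proximal step provides. It sets $x_0=z^0$ and $g_0=0$, and computes for $n=0,\dots,N-1$
$$
\begin{aligned}
&\lambda(v_n-x_n-g_n)+T(v_n)\ni0,\qquad \lambda(2u_n-2x_n-g_n)+T(u_n)\ni0,\\
&p_n=x_n-2u_n+v_n,\qquad y_n=u_n-v_n,\qquad q_n=p_n+\bar q_n,\\
&x_{n+1}=x_n-h\,(p_n+s_{n+1}\bar q_{n+1}),\qquad g_{n+1}=g_n+h\,(y_n-\bar y_n).
\end{aligned}\tag{1.3}
$$
Unless stated otherwise, the $s_n$ are independent exponential variables of mean one. The vector $w_n=\lambda(x_n+g_n-v_n)$ belongs to $T(v_n)$. The cycle returns the first pair $(v_n,w_n)$ with the smallest $|w_n|$, and the next cycle starts from that pair. The scheme depends on the problem only through $\lambda$, $N$ and the proximal steps.

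Our main result, Theorem 3.5, assumes that
$$|x-x'|^2\le\langle w-w',V(x-x')\rangle+\kappa^2|w-w'|^2\qquad\text{for all }w\in T(x),\ w'\in T(x'), \tag{1.4}$$
where $V$ is some $\nu$-Lipschitz map with $V(0)=0$. It shows that a cycle length
$$N=O\big(1+\lambda^2\kappa^2+\lambda\nu\log(2+\lambda\nu)\big)$$
suffices to halve the root-mean-square residual. In the convex–concave example, $\kappa=0$ and $\nu=1/\mu$, so the square of the condition number is replaced by a nearly linear term. The choice $V=0$ covers every $T$ with a Lipschitz inverse. In that generality our bound is still quadratic, and we do not know whether it can be improved.

The proof rests on the two averages in (1.3). They make the velocity $q$ and the difference $y$ dissipate the same quadratic form, which is essentially a Sobolev norm of order $1/2$ in time. Lipschitz maps act boundedly on this form, so the unknown map $V$ can be estimated without being evaluated.

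Several tools are borrowed. The weights are those of discrete fractional calculus [10], and momentum with several time scales appears in [11]. Lemma 3.2 consists of standard properties of nonsymmetric Dirichlet forms [12]. Exponential step lengths are used in [18], and the bisection of Section 4 is modeled on [8].

Below, $H$ is a real Hilbert space with norm $|\cdot|$, and $f:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex. We put $T=\partial f:=\partial(f+\frac\rho2|\cdot|^2)-\rho I$, whose graph is closed. Complexity means the number of oracle calls; a cycle stores its $N$ past vectors $q_n$ and $y_n$. Constants are not optimized.

Section 2 discusses (1.4). Section 3 proves the convergence theorem and a lower bound. Section 4 treats inexact steps, deterministic step lengths and local assumptions.

## 2. Regularity and orientation

Recall that $T$ is *strongly metrically regular* at $\bar x$ for $0$ if $T^{-1}$ has a single-valued Lipschitz localization around $(0,\bar x)$ [5]. The following notion refines the corresponding Lipschitz estimate.

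**Definition 2.1.** Let $\nu,\kappa\ge0$. The mapping $T$ is *$(\nu,\kappa)$-oriented* if (1.4) holds for some $\nu$-Lipschitz map $V:H\to H$ with $V(0)=0$. It is $(\nu,\kappa)$-oriented *around* $(\bar x,0)\in\operatorname{gph}T$ if (1.4) is required only for pairs in a neighborhood of $(\bar x,0)$.

Since $|V(y)|\le\nu|y|$, inequality (1.4) implies
$$|x-x'|\le(\nu+\kappa)\,|w-w'|. \tag{2.1}$$

**Proposition 2.2.**

(i) *If $|x-x'|\le\kappa|w-w'|$ on the graph of $T$, then $T$ is $(0,\kappa)$-oriented.*

(ii) *Let $H=H_+\oplus H_-$ be an orthogonal decomposition. Let $f$ be differentiable, $\mu$-strongly convex along $H_+$ and $\mu$-strongly concave along $H_-$. Then $T$ is $(1/\mu,0)$-oriented. This remains true after adding to $f$ a proper lower semicontinuous convex function of the $H_+$-component.*

(iii) *If a localization of $T^{-1}$ around $(0,\bar x)$ is single-valued and strictly differentiable at $0$, with derivative $J$, then $T$ is $(2\|J\|,\kappa)$-oriented around $(\bar x,0)$ for every $\kappa>0$.*

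(iv) *Let $H=\mathbb R^d$, and let $T$ be single-valued and Lipschitz near a zero $\bar x$. If its Clarke Jacobian $\mathcal J$ at $\bar x$ contains no singular matrix, then $T$ is $(\nu,0)$-oriented around $(\bar x,0)$ for some $\nu$.*

**Proof.** For (i), take $V=0$.

For (ii), let $P$ equal $I$ on $H_+$ and $-I$ on $H_-$. Then $P\nabla f$ is $\mu$-strongly monotone, so $V=P/\mu$ works. The added function has its subgradients in $H_+$, so it only increases the right side of (1.4).

For (iii), we have $|x-x'-J(w-w')|\le\kappa|w-w'|$ near $(\bar x,0)$. Squaring gives (1.4) with $V=2J^*$.

For (iv), each unit vector $y$ admits a vector $V_y$ with $\langle Jy,V_y\rangle>2$ for all $J\in\mathcal J$, because the compact convex set $\mathcal Jy$ does not contain $0$. The inequality persists near $y$. A finite Lipschitz partition of unity on the sphere, extended homogeneously, gives a Lipschitz map $V$ with $\langle Jy,V(y)\rangle\ge2|y|^2$ for all $J\in\mathcal J$ and all $y$. Given $\varepsilon>0$ and $x,x'$ close enough to $\bar x$, the vector $T(x)-T(x')$ lies within $\varepsilon|x-x'|$ of $\mathcal J(x-x')$, by upper semicontinuity and the mean value theorem [4, Section 2.6]. Taking $\varepsilon$ small gives (1.4). □

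Case (ii) includes every quadratic function with an invertible Hessian $A$, with $1/\mu=\|A^{-1}\|$. In case (iii), $\|J\|$ is the regularity modulus of $T$. In both situations, $\nu$ is therefore comparable to the usual condition measure. We make no such quantitative claim in case (iv).

## 3. Convergence analysis

Replacing $f$ by $f/\lambda$ leaves the points generated by (1.3) unchanged and replaces $(\nu,\kappa)$ by $(\lambda\nu,\lambda\kappa)$. In all proofs, and in Lemma 3.1 through Proposition 3.4, we therefore take $\lambda=1$ and $\rho\le1/2$.

For $t=1,2$ and $x,g\in H$, put
$$e_t(x,g)=\min_{u\in H}\Big\{f(u)-\langle g,u\rangle+\frac t2|u-x|^2\Big\},\qquad M=e_2-e_1\ge0 .$$
Let $u$ and $v$ be the minimizers for $t=2$ and $t=1$, and put $p=x-2u+v$ and $y=u-v$. At $(x_n,g_n)$ these are the vectors of (1.3).

**Lemma 3.1.**

(i) *We have $w:=g+p+2y=x+g-v\in T(v)$ and $w+p\in T(u)$.*

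(ii) *The function $M$ has a Lipschitz gradient, with $\nabla_xM=p$ and $\nabla_gM=-y$. The map $x\mapsto p$ is $6$-Lipschitz, and*
$$M(x+\xi,g+\eta)\le M(x,g)+\langle p,\xi\rangle-\langle y,\eta\rangle+\tfrac52\big(|\xi|^2+|\eta|^2\big).$$

(iii) *If $w^0\in T(z^0)$, then $M(z^0,0)\le|w^0|^2$.*

**Proof.** The optimality conditions are $x+g-v\in T(v)$ and $2x+g-2u\in T(u)$, which gives (i).

The function $\varphi_t=f+\frac t2|\cdot|^2$ is $(t-\frac12)$-strongly convex. Its conjugate $\varphi_t^*$ therefore has a $(t-\frac12)^{-1}$-Lipschitz gradient. Moreover,
$$M(x,g)=\tfrac12|x|^2+\varphi_1^*(x+g)-\varphi_2^*(2x+g),\qquad v=\nabla\varphi_1^*(x+g),\quad u=\nabla\varphi_2^*(2x+g).$$
This gives the gradient of $M$, and the Lipschitz bound $1+2+\frac83\le6$ for $p$. Since $\varphi_2^*$ is convex, the first-order remainder of $M$ is at most $\frac12|\xi|^2+|\xi+\eta|^2$. This proves (ii).

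Finally, $e_2(z^0,0)\le f(z^0)$, while weak convexity gives
$$f(v)+\tfrac12|v-z^0|^2\ge f(z^0)+\langle w^0,v-z^0\rangle+\tfrac14|v-z^0|^2\ge f(z^0)-|w^0|^2.$$
This proves (iii). □

Next we study the averages. Let $1\le m\le N$. Equip $H^m$ with its natural inner product and norm $\|\cdot\|$. For $a=(a_0,\dots,a_{m-1})$ define
$$Ba=\bar a,\qquad D=I-B,\qquad \mathcal E(a)=\langle Da,a\rangle .$$
The operator $B$ is nilpotent and $\|B\|\le1$. Hence $D$ is invertible and $\|D^{-1}\|\le N$.

**Lemma 3.2.** *For all $a,a'\in H^m$:*

(i) $\|Da\|^2\le2\,\mathcal E(a)$.

(ii) *If $V$ is $\nu$-Lipschitz with $V(0)=0$, and is applied to each entry, then $\mathcal E(V(a))\le\nu^2\mathcal E(a)$.*

(iii) $|\langle Da,a'\rangle|\le\alpha^{-1}\mathcal E(a)^{1/2}\mathcal E(a')^{1/2}$.

(iv) *The partial sums $\sigma_n=\sum_{k<n}(Da)_k$, for $0\le n<m$, satisfy $\|\sigma\|\le e\|a\|$.*

**Proof.** Since $\|Ba\|\le\|a\|$, we have $\|a-Ba\|^2\le2\|a\|^2-2\langle Ba,a\rangle$. This is (i).

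Extend $a$ by zero to $\mathbb Z$. Because $\sum_jb_j=1$,
$$\mathcal E(a)=\frac12\sum_{j\ge1}b_j\sum_{n\in\mathbb Z}|a_n-a_{n-j}|^2,$$
and (ii) follows.

For (iii), complexify $H$ and put $\hat a(t)=\sum_na_ne^{int}$ and $d(t)=(1-e^{it})^{1-\alpha}$. Parseval's identity gives
$$\langle Da,a'\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}d(t)\,\langle\hat a(t),\hat a'(t)\rangle\,dt,\qquad \mathcal E(a)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}d(t)\,|\hat a(t)|^2\,dt .$$
Since $|\arg d|\le(1-\alpha)\pi/2$, we have $\operatorname{Re}d\ge\sin(\alpha\pi/2)|d|\ge\alpha|d|$. The Cauchy–Schwarz inequality now gives (iii).

For (iv), note that $\sigma_{n+1}=\sum_{j\le n}c_ja_{n-j}$, where the $c_j\ge0$ are the Taylor coefficients of $(1-\zeta)^{-\alpha}$. They satisfy
$$\sum_{j<N}c_j=\prod_{j=1}^{N-1}\Big(1+\frac\alpha j\Big)\le e^{\alpha(1+\ln N)}=e .$$
Young's inequality completes the proof. □

In this notation, (1.3) says that $Dq=p$ and $g_{n+1}-g_n=h(Dy)_n$. For $n\ge1$ put
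$$\phi_n(s)=M(x_{n-1}-hp_{n-1}-hs\bar q_n,\;g_n),\qquad \delta_n=\phi_n(s_n)-\phi_n(0)-\phi_n'(s_n).$$
Let $S_m=\mathcal E(q)+\mathcal E(y)$, computed on the first $m$ entries. The next estimate uses no regularity of $T$ and holds for arbitrary step lengths.

**Proposition 3.3.** *For $1\le m\le N$,*
$$\phi_m(0)+\frac{S_m}{20}\le|w^0|^2+\sum_{n=1}^{m-1}\delta_n .$$

**Proof.** Put $M_n=M(x_n,g_n)$. Lemma 3.1(ii) gives
$$\phi_{n+1}(0)\le M_n-h|p_n|^2-h\langle y_n,(Dy)_n\rangle+\tfrac52h^2\big(|p_n|^2+|(Dy)_n|^2\big).$$
For $n\ge1$ we have $M_n=\phi_n(s_n)$ and $\phi_n'(s_n)=-h\langle p_n,\bar q_n\rangle$. Hence
$$M_n=\phi_n(0)+\delta_n-h\langle p_n,\bar q_n\rangle .$$
Sum over $n<m$, using $\bar q_0=0$, $p_n+\bar q_n=q_n$ and $p=Dq$. We obtain
$$\phi_m(0)\le M_0+\sum_{n=1}^{m-1}\delta_n-hS_m+\tfrac52h^2\big(\|Dq\|^2+\|Dy\|^2\big). \tag{3.1}$$
By Lemma 3.2(i), the last term is at most $5h^2S_m$. Since $h-5h^2=1/20$, the claim follows from Lemma 3.1(iii). □

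The orientation enters only in the following step. Put
$$\Theta=1+\lambda^2\kappa^2+\lambda\nu\ln(eN).$$

**Proposition 3.4.** *Let $T$ be $(\nu,\kappa)$-oriented. For arbitrary points $(x_n,g_n)$, $0\le n<N$, the associated vectors $p_n,y_n$ satisfy*
$$\|y\|^2+\|p\|^2\le2\Theta\,\big(\mathcal E(D^{-1}p)+\mathcal E(y)\big). \tag{3.2}$$
*If the points are generated by* (1.3), *then $\sum_{n<N}|w_n|^2\le13\,\Theta S_N$.*

**Proof.** Write $q=D^{-1}p$. By Lemma 3.1(i), inequality (1.4) applies to the pairs $(u_n,w_n+p_n)$ and $(v_n,w_n)$. It gives
$$|y_n|^2\le\langle p_n,V(y_n)\rangle+\kappa^2|p_n|^2.$$
Sum over $n$ and apply parts (iii), (ii) and (i) of Lemma 3.2:
$$\|y\|^2\le\langle Dq,V(y)\rangle+\kappa^2\|Dq\|^2\le\frac\nu\alpha\,\mathcal E(q)^{1/2}\mathcal E(y)^{1/2}+2\kappa^2\mathcal E(q).$$
Adding $\|p\|^2\le2\mathcal E(q)$ gives (3.2).

For the points of (1.3), Lemma 3.2(iv) gives $\|g\|\le he\|y\|\le0.3\|y\|$. Since $w=g+p+2y$,
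$$\|w\|^2\le(2.3\|y\|+\|p\|)^2\le6.5\,\big(\|y\|^2+\|p\|^2\big),$$
and the second claim follows. □

From now on we choose $N$ so that
$$N\ge2100\,\big(1+\lambda^2\kappa^2+\lambda\nu\ln(eN)\big). \tag{3.17}$$
This is possible with $N=O\big(1+\lambda^2\kappa^2+\lambda\nu\log(2+\lambda\nu)\big)$, where the implied constant is absolute.

**Theorem 3.5.** *Let $f$ be $\rho$-weakly convex, let $T=\partial f$ be $(\nu,\kappa)$-oriented, and let $\lambda>0$ satisfy $\lambda\ge2\rho$. Assume* (3.17). *Then $T$ has a unique zero $\bar x$. For every starting pair $(z^0,w^0)\in\operatorname{gph}T$, the pair $(z^k,w^k)$ obtained after $k$ cycles, that is, after $2Nk$ proximal steps, satisfies*
$$\mathbb E|w^k|^2\le4^{-k}|w^0|^2,\qquad |z^k-\bar x|\le(\nu+\kappa)|w^k| .$$
*Moreover, $z^k\to\bar x$ strongly, almost surely.*

**Proof.** Since $\nabla M$ is Lipschitz, all quantities in a cycle are bounded by polynomials in the step lengths, and so are integrable. The function $\phi_n$ depends only on $s_1,\dots,s_{n-1}$, and it grows at most quadratically. Integration by parts gives
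$$\int_0^\infty\big(\phi_n(s)-\phi_n(0)\big)e^{-s}\,ds=\int_0^\infty\phi_n'(s)\,e^{-s}\,ds .$$
Thus $\mathbb E\delta_n=0$. As $M\ge0$, Proposition 3.3 yields $\mathbb ES_N\le20|w^0|^2$. By Proposition 3.4,
$$\mathbb E\min_{n<N}|w_n|^2\le\frac{260\,\Theta}N|w^0|^2\le\frac14|w^0|^2 .$$
Conditioning on the start of each cycle gives $\mathbb E|w^k|^2\le4^{-k}|w^0|^2$. In particular $\sum_k|w^k|^2<\infty$ almost surely.

By (2.1), the sequence $z^k$ is then Cauchy. Its limit is a zero of $T$, because the graph is closed. Uniqueness and the bound on $|z^k-\bar x|$ also follow from (2.1). □

No solution was assumed to exist. Applying the theorem to the functions $f-\langle b,\cdot\rangle$, $b\in H$, gives the following consequence, which needs neither monotonicity nor compactness.

**Corollary 3.6.** *If $f$ is weakly convex and $|x-x'|\le\kappa|w-w'|$ on the graph of $\partial f$, then $\partial f$ is onto. It is therefore strongly metrically regular at every point of its graph.*

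We now show that the term $\lambda\nu$ cannot be improved. A *span method* started at $x_0$ builds subspaces $Y_0=\{0\}\subset Y_1\subset\cdots$. At each call it chooses $x\in x_0+Y_m$ and adjoins one of the vectors
$$T(x)\qquad\text{or}\qquad x-(T+\tau I)^{-1}(\tau x),\quad |\tau|\ge\lambda .$$
Its choices may be adaptive or random. The scheme (1.3) is of this type. The following is a version, for resolvents, of the classical lower bound for indefinite linear systems.

**Proposition 3.7.** *Let $\lambda\nu\ge4$. There are a Hilbert space, a $(\lambda/2)$-weakly convex quadratic function with $(\nu,0)$-oriented gradient $T$, and a point $x_0$ with $T(x_0)\neq0$, such that for every span method*
$$|T(x)|\ge e^{-7m/(\lambda\nu)}\,|T(x_0)|\qquad\text{for all }x\in x_0+Y_m .$$

**Proof.** Put $\mu=1/\nu\le1/4$ and $\Sigma=\{t\in\mathbb R:\mu\le|t|\le1/2\}$. Let $G$ be the Green function of the complement of $\Sigma$ in the Riemann sphere, and let $\omega$ be its harmonic measure at $0$; see [13]. Let $T$ be multiplication by $t$ on the real space $L^2(\omega)$, and take $x_0=1/t$. Then $|T(x_0)|=1$, and $V=\nu\operatorname{sign}(T)$ is an orientation.

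By induction on $m$, if $x\in x_0+Y_m$, then $T(x)$ is a rational function $R$ with $R(0)=1$. It has at most $m$ poles $\zeta_i$, counted with multiplicity, all in $\{|\zeta|\ge1\}\cup\{\infty\}$. The function $\ln|R|-\sum_iG(\cdot,\zeta_i)$ is subharmonic and bounded above outside $\Sigma$. Therefore
$$0\le\int\ln|R|\,d\omega+\sum_iG(0,\zeta_i).$$
The substitution $\zeta\mapsto\zeta^2$ gives $G(0,\infty)=\frac12\ln\frac{1+2\mu}{1-2\mu}\le2.2\mu$. Harnack's inequality in $\{|\zeta|>1/2\}\cup\{\infty\}$ gives $G(0,\zeta_i)\le3G(0,\infty)\le7\mu$. By Jensen's inequality, the $L^2(\omega)$-norm of $R$ is at least $e^{-7m\mu}$. □

For $\kappa=0$ and $\lambda\nu\ge4$, the number of proximal steps that span methods need to reduce the residual by a factor $\varepsilon\le1/2$ thus lies between constant multiples of
$$\lambda\nu\log(1/\varepsilon)\qquad\text{and}\qquad\lambda\nu\log(\lambda\nu)\log(1/\varepsilon).$$
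We do not know whether the extra logarithm is necessary.

## 4. The perturbed algorithm

We first allow errors in the proximal steps. Let $u_n,v_n,p_n,y_n$ still denote the exact quantities at $(x_n,g_n)$. Suppose that the scheme uses approximations $\tilde u_n,\tilde v_n$, determined by $s_1,\dots,s_n$, such that
$$|\tilde u_n-u_n|+|\tilde v_n-v_n|\le\theta\,(|p_n|+|y_n|),\qquad\theta=\frac1{100N^2}. \tag{4.1}$$
It then forms $\tilde p_n=x_n-2\tilde u_n+\tilde v_n$ and $\tilde y_n=\tilde u_n-\tilde v_n$, and uses them in place of $p_n,y_n$ in (1.3).

For a smooth function this leads to a method that uses only gradients.

**Theorem 4.1.** *Let $\nabla f$ be $L$-Lipschitz and $(\nu,\kappa)$-oriented. Take $\lambda=2L$ and assume* (3.17). *Let each cycle use approximations satisfying* (4.1) *and return the pair $(\tilde v_n,\nabla f(\tilde v_n))$ with the smallest gradient. Then the estimates and the convergence in Theorem 3.5 hold. Condition* (4.1) *can be met with $O(\log N)$ gradient evaluations per iteration.*

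**Proof.** With $\lambda=1$ we have $L=1/2$. The points $u_n$ and $v_n$ are the fixed points of
$$u\mapsto x_n+\tfrac12g_n-\tfrac12\nabla f(u),\qquad v\mapsto x_n+g_n-\nabla f(v),$$
and both maps are $\frac12$-contractions. Start both iterations at $x_n$. Since $x_n-u_n=p_n+y_n$ and $x_n-v_n=p_n+2y_n$, condition (4.1) holds after $\lceil\log_2(3/\theta)\rceil$ iterations.

Now $Dq=\tilde p$. Put
$$S=\mathcal E(q)+\mathcal E(\tilde y),\qquad \varepsilon^p=\tilde p-p,\qquad \varepsilon^y=\tilde y-y,\qquad R=\|p\|+\|y\|.$$
Lemma 3.2(i) and $\|D^{-1}\|\le N$ give
$$\|\tilde p\|,\ \|D\tilde y\|\le\sqrt{2S},\qquad \|q\|,\ \|\tilde y\|\le N\sqrt{2S}.$$
By (4.1), $\|\varepsilon^p\|+\|\varepsilon^y\|\le3\theta R$. Hence $R\le(1+N)\sqrt{2S}+3\theta R$, so $R\le2.2N\sqrt S$ and
$$\|\varepsilon^p\|+\|\varepsilon^y\|\le\frac{\sqrt S}{15N}. \tag{4.2}$$

Define $\phi_n$ with $\tilde p_{n-1}$ in place of $p_{n-1}$, and repeat the proof of (3.1). The first-order terms now add up to
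$$-h\langle p,q\rangle-h\langle y,D\tilde y\rangle=-hS+h\langle\varepsilon^p,q\rangle+h\langle\varepsilon^y,D\tilde y\rangle\le-hS+\frac S{100}.$$
The second-order terms are at most $5h^2S$. As before $\mathbb E\delta_n=0$, so $\mathbb ES\le25|w^0|^2$.

The function $\mathcal E^{1/2}$ is a Hilbert seminorm, with $\mathcal E(a)\le2\|a\|^2$ and $\mathcal E(D^{-1}a)\le N\|a\|^2$. Thus (4.2) gives
$$\mathcal E(D^{-1}p)+\mathcal E(y)\le(1+\tfrac1{15})^2S\le1.2\,S .$$
Finally, $\|g\|\le he\|\tilde y\|\le he(\|y\|+\theta R)$ and $\nabla f(v_n)=g_n+p_n+2y_n$. Therefore
$$\Big(\sum_n|\nabla f(\tilde v_n)|^2\Big)^{1/2}\le\|g\|+\|p\|+2\|y\|+\tfrac12\theta R\le2.28\|y\|+1.01\|p\| .$$
By (3.2), the expectation of the sum is at most $13\Theta\cdot1.2\cdot25\,|w^0|^2\le N|w^0|^2/4$. The proof ends as for Theorem 3.5. □

Together with Proposition 2.2(ii), this settles the example of the introduction up to logarithms.

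**Corollary 4.2.** *Let $f$ have an $L$-Lipschitz gradient. Suppose that $f$ is $\mu$-strongly convex along a closed subspace and $\mu$-strongly concave along its orthogonal complement, and let $0<\varepsilon\le1/2$. Given $L$ and $\mu$, but neither the subspace nor its dimension, the randomized scheme finds a point $z$ with $\mathbb E|\nabla f(z)|^2\le\varepsilon^2|\nabla f(z^0)|^2$ using*
$$O\Big(\frac L\mu\,\log^2\Big(\frac{2L}\mu\Big)\log\frac1\varepsilon\Big)$$
*gradient evaluations.*

Our last result removes the randomness. It also covers local assumptions of the kind made in [7], with no smallness condition on $\lambda$ times the regularity modulus. Proximal steps are exact again, and $f$ may be nonsmooth.

**Theorem 4.3.** *Under the assumptions of Theorem 3.5, each $s_n$ can be chosen deterministically, using $O(\log N)$ proximal steps and values of $f$, so that*
$$|w^k|\le2^{-k}|w^0|,\qquad|z^k-\bar x|\le(\nu+\kappa)\,2^{-k}|w^0| .$$
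*If $f$ is $\rho$-weakly convex but $T$ is only $(\nu,\kappa)$-oriented around $(\bar x,0)$, the same estimates hold for every starting pair in $\operatorname{gph}T$ close enough to $(\bar x,0)$.*

**Proof.** If $w^0=0$, we stop. Otherwise we show inductively that $s_n\in[0,\ell]$, where $\ell=\ln(6N)$, can be chosen with $\delta_n\le|w^0|^2/N$.

Assume this for the earlier indices. Proposition 3.3 gives $\phi_n(0)\le2|w^0|^2$ and $S_n\le40|w^0|^2$. Since $|q_j|\le|p_j|+\max_{i<j}|q_i|$,
$$|\bar q_n|\le\sum_{j<n}|p_j|\le\sqrt{2NS_n}\le\sqrt{80N}\,|w^0| .$$
Put $\phi=\phi_n/|w^0|^2$. Then $\phi\ge0$, $\phi(0)\le2$, and $\phi'$ is $5N$-Lipschitz by Lemma 3.1(ii). It follows that $|\phi'(0)|\le\sqrt{20N}\le5N$. Consequently the function
$$\delta(s)=\phi(s)-\phi(0)-\phi'(s)$$
is $5N(2+\ell)$-Lipschitz on $[0,\ell]$.

Consider
$$\psi(s)=e^{-s}\Big(\phi(s)-\phi(0)-\frac1{2N}\Big),\qquad\psi'(s)=e^{-s}\Big(\frac1{2N}-\delta(s)\Big).$$
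We have $\psi(\ell)\ge-3e^{-\ell}=\psi(0)$. Bisect $[0,\ell]$, always keeping a half on which $\psi$ is at least as large at the right endpoint as at the left. Each evaluation of $\psi$ takes two proximal steps and two values of $f$.

After $O(\log N)$ bisections, the interval has length at most $1/(10N^2(2+\ell))$. By the mean value theorem it contains a point where $\delta\le1/(2N)$. Its endpoints therefore satisfy $\delta\le1/N$, and we take $s_n$ to be the left one.

At the end of the cycle $S_N\le40|w^0|^2$. Proposition 3.4 gives
$$\min_{n<N}|w_n|^2\le\frac{520\,\Theta}N|w^0|^2\le\frac14|w^0|^2 ,$$
which proves the global statement.

The bound $S_N\le40|w^0|^2$ did not use (1.4). It implies that $\|p\|,\|q\|,\|y\|\le N\sqrt{80}\,|w^0|$. Since $s_n\le\ell$, all the pairs $(u_n,w_n+p_n)$ and $(v_n,w_n)$ lie within $C_N|w^0|$ of $(z^0,0)$, where $C_N$ depends only on $N$. Also, $|z^0-\bar x|\le(\nu+\kappa)|w^0|$ by the local form of (2.1). If $|w^0|$ is small enough, all these pairs lie in the neighborhood where (1.4) holds, and Proposition 3.4 applies. The returned pair lies in that neighborhood and has at most half the residual, so the argument can be repeated. □
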